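\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\q}{\bm{q}}
\newcommand{\s}{\bm{s}}
\newcommand{\vv}{\bm{v}}

\title{On the Limits of Period Two in Cournot Games\\ with Staggered Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cournot game with a linear price, constant unit costs and non-negative quantities, simultaneous best responses are known to converge to the Nash equilibrium or to a two-period oscillation. We ask how much of this theorem survives when the firms are split into blocks that best respond in a fixed order, once per round. We prove that it survives when a single firm moves after all the others, and under every such schedule with at most five firms. Both bounds are tight: two blocks of sizes $k\ge l\ge1$ guarantee convergence to a period of at most two rounds if and only if $l=1$ or $k+l\le5$. When two firms move together after the others, a market of eight firms can be chaotic. With the same timing and a fixed, very large number of firms, deciding convergence from costs and initial quantities given in binary is PSPACE-hard.
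\end{abstract}

\section{Introduction}

In a Cournot game, $n$ firms choose how much of a common product to supply, and the price falls as the total supply grows. We study the textbook case of a linear price and constant unit costs. This game has a unique Nash equilibrium, but whether best responses find it depends on their timing.

The two extreme timings are well understood. If the firms move one at a time, they climb a potential function~\cite{MS} and converge to the equilibrium. If they all move at once, three firms can already oscillate forever~\cite{Theocharis}. C\'anovas, Puu and Ru\'iz~\cite{CPR} studied the simultaneous dynamics with non-negative quantities and found oscillations of period two. Liu, Lu, Shan and Wang~\cite{LLSW} then showed that nothing else can happen: for any number of firms and any costs, the limit has period one or two.

Between these extremes lie the staggered schedules, in which blocks of firms take turns and the firms within a block move simultaneously. Since both extremes lead to period at most two, one might expect the same of everything in between.
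\begin{quote}
{\em How far can the firms fall out of step before the period-two theorem fails?}
\end{quote}

We keep the price, the costs and the best response rule of~\cite{LLSW}, and change only the timing. Every firm still moves exactly once per round, and periods are counted in rounds. Our results are as follows.
\begin{itemize}
\item The theorem tolerates one late firm. If $n-1$ firms move together and the remaining firm moves after them, every trajectory converges to period at most two (Theorem~\ref{thm:one}).
\item Two blocks of sizes $k\ge l\ge 1$ have this guarantee if and only if $l=1$ or $k+l\le5$. With at most five firms, every schedule has it. With six firms, there can be an attracting oscillation of period three. Theorem~\ref{thm:class} decides all schedules except those made of one block of $4$ to $33$ firms and two or more single firms.
\item Two late firms that move together destroy the theorem. In one market of eight firms, almost every trajectory from an open set converges to no oscillation of any period (Theorem~\ref{thm:chaos}). For a fixed, very large number of firms and rational data in binary, it is PSPACE-hard to decide whether a trajectory reaches the equilibrium or an oscillation of period greater than two (Theorem~\ref{thm:hard}).
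\end{itemize}

\subsection{Related work}

The closest work is~\cite{LLSW}. We borrow two of its ideas: quantities are eventually ordered by cost, and one should examine the round in which production is lowest. Its proof rests on the fact that simultaneous best responses reverse the coordinatewise order. This fails with a late firm, and Lemma~\ref{lem:compare} takes its place.

Chaos in Cournot dynamics is known for non-monotone reaction curves~\cite{Rand,Puu}. Complex attractors also arise with linear demand, quadratic costs and production constraints~\cite{BL}. In our examples the same game converges to period at most two under both extreme timings, so the complexity is due to the schedule. Maskin and Tirole~\cite{MT} studied alternating moves by two forward-looking firms, whereas our firms are myopic.

In automata networks, staggered schedules are called block-sequential. Symmetric threshold networks have period at most two under simultaneous updates~\cite{GO}. Under block-sequential updates, prediction becomes PSPACE-complete for majority networks~\cite{GMST}. See~\cite{RT} for a general theory and~\cite{GMRS} for stability under small blocks. Those hardness proofs wire a circuit into the interaction graph. A Cournot market offers no such freedom, since all firms interact through one price. We instead store a computation in the digits of one number, a standard device for piecewise affine maps~\cite{KCG}, and write the program into the unit costs.

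\section{Preliminaries}

There are $n$ firms with unit costs $c_i\ge0$ and quantities $q_i\ge0$. The price is $p=A-\sum_jq_j$ with $A>0$, and firm $i$ earns $(p-c_i)q_i$. Writing $[x]_+=\max\{0,x\}$, its best response is
\begin{equation}\label{eq:br}
q_i\ \leftarrow\ \tfrac12\Big[A-\sum_{j\ne i}q_j-c_i\Big]_+=\tfrac12\,[\,q_i+p-c_i\,]_+ .
\end{equation}
As in~\cite{LLSW}, the price may be negative. Adding a large constant to $A$ and to every cost makes it positive along a given trajectory without changing any quantity.

A {\em schedule} is an ordered partition of the firms into non-empty blocks, and its {\em type} is the list of block sizes. In one {\em round} the blocks move in order. When a block moves, its firms apply Eq.~\eqref{eq:br} simultaneously to the current quantities. A round defines a continuous piecewise affine map $F$, and a trajectory is a sequence $\q^{t+1}=F(\q^t)$. All quantities are at most $A/2$ after the first round.

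An {\em oscillation} is a periodic orbit of $F$. Since each firm moves once per round, period one means a Nash equilibrium. A trajectory {\em converges} to an oscillation if that oscillation is its set of limit points.

\begin{definition}[Period-two property]
A schedule has the period-two property if, for every $A$, all costs and every initial vector, the trajectory converges to an oscillation of period one or two.
\end{definition}

Rotating the blocks cyclically only changes the moment at which we observe each round, so it does not affect this property.

The limit set $\Omega$ of a bounded orbit of a continuous self-map $f$ of a closed subset of $\mathbb R^n$ is compact and satisfies $f(\Omega)=\Omega$. We need one more standard fact (cf.~\cite{HSZ}).

\begin{lemma}\label{lem:trap}
If $U\subseteq\Omega$ is non-empty and relatively open, and $f(\overline U)\subseteq U$, then $U=\Omega$. In particular, a finite limit set is a single periodic orbit.
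\end{lemma}
\begin{proof}
Otherwise the compact sets $f(\overline U)$ and $\Omega\setminus U$ are at some distance $2\rho>0$. Let $z_t$ be a point of $\Omega$ nearest to the $t$-th point of the orbit, so that $\|z_{t+1}-f(z_t)\|\to0$. For large $t$, if $z_t\in U$, then $z_{t+1}$ is within $\rho$ of $f(\overline U)$ and hence lies in $U$. Since $z_t\in U$ for arbitrarily large $t$, no point of $\Omega\setminus U$ is a limit point, a contradiction. If $\Omega$ is finite, take $U$ to be a periodic orbit in it.
\end{proof}

\section{Periodic Oscillation}

We begin with schedules of type $(k,1)$. Sort the large block so that $c_1\le\dots\le c_k$. Until the end of the proof of Theorem~\ref{thm:one}, $\q$ lists only these $k$ quantities, and $|\q|$ is their sum. At the end of each round the late firm has just best responded, so the price is $P(|\q|)$, where
\[
P(X)=A-X-\tfrac12[A-X-c_{k+1}]_+ .
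\]
The slopes of $P$ are $-\frac12$ and $-1$. After the first round, the large block follows the map
\[
G(\q)_i=\tfrac12\,[\,q_i+P(|\q|)-c_i\,]_+ .
\]

Fix a trajectory of $G$ with limit set $\Omega$, and let
\[
m=\min_{\q\in\Omega}q_1,\qquad \gamma_j=c_j-c_1,\qquad J=\{j\le k:\gamma_j\le m\}.
\]
Choose $\eta>0$ such that $2\eta<\gamma_j-m$ for all $j\notin J$. Let $\vv(\mu)$ be the vector with coordinates $\mu-\gamma_j$ for $j\in J$ and $0$ for $j\notin J$. We first show that the lowest part of $\Omega$ lies on this line.

\begin{lemma}\label{lem:shape}
Every $\q\in\Omega$ satisfies $q_1\ge\dots\ge q_k$. For $j\in J$ we have $q_j=q_1-\gamma_j$. For $j\notin J$ we have $q_1-q_j\ge m$ and $q_j\le[q_1-m-\eta]_+$. In particular, $\q=\vv(q_1)$ whenever $q_1\le m+\eta$.
\end{lemma}
\begin{proof}
Fix $i<j$, and let $D(\q)=q_i-q_j$ and $\gamma=c_j-c_i$. Then $D(G(\q))=\theta\,(D(\q)+\gamma)/2$ for some $\theta\in[0,1]$. Hence the distance from $D$ to $[0,\gamma]$ at least halves in every round, and $0\le D\le\gamma$ on $\Omega$.

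Now take $i=1$, and write $\q\in\Omega$ as $G(\bar\q)$ with $\bar\q\in\Omega$. If $q_j=0$, then $D(\q)=q_1\ge m$. If $q_j>0$, then also $q_1>0$, so $D(\q)=(D(\bar\q)+\gamma_j)/2$. Applying this to a minimizer of $D$ shows that $D\ge\min\{m,\gamma_j\}$ on $\Omega$. For $j\in J$ this gives $D=\gamma_j$. For $j\notin J$ it gives $D\ge m$, and then $q_j>0$ implies $D(\q)\ge(m+\gamma_j)/2>m+\eta$.
\end{proof}

While the late firm is active, $G(\q)_i$ can increase with $q_i$, so $G$ does not reverse the order. A two-round comparison for the cheapest firm nevertheless survives. Define
\[
\psi(\mu)=G^2(\vv(\mu))_1,\qquad h(z)=\tfrac12[z+P(z)-c_1]_+ .
\]
The function $h$ is non-decreasing and $\frac14$-Lipschitz. Moreover, $G(\q)_1\le h(q_1)$, with equality if $q_j=0$ for all $j\ge2$.

\begin{lemma}\label{lem:compare}
If $\mu\in[m,m+\eta]$, $\q\in\Omega$ and $q_1\ge\mu$, then $G^2(\q)_1\ge\min\{\psi(\mu),h(m)\}$.
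\end{lemma}
\begin{proof}
Let $\q'=G(\q)\in\Omega$ and $\vv'=G(\vv(\mu))$. If $k=1$ or $q'_2=0$, then $q'_j=0$ for all $j\ge2$ by Lemma~\ref{lem:shape}, and $G(\q')_1=h(q'_1)\ge h(m)$. So assume $q'_2>0$.

By Lemma~\ref{lem:shape}, the vector $\bm\delta=\q-\vv(\mu)$ satisfies $0\le\delta_j\le\delta_1$ for all $j$. Therefore
\[
\Delta:=P(|\vv(\mu)|)-P(|\q|)\ \ge\ \tfrac12\sum_i\delta_i\ \ge\ \delta_j\qquad\text{for every } j\ge2 .
\]
Let $\bm\epsilon=\vv'-\q'$. Then $\epsilon_j=\theta_j(\Delta-\delta_j)/2$ with $\theta_j\in[0,1]$, so $\epsilon_j\ge0$ for $j\ge2$. Since $q'_2>0$ and $\Delta\ge\delta_2$, neither response of firm $2$ is truncated. Thus $\epsilon_2=(\Delta-\delta_2)/2\ge[\epsilon_1]_+$. For some $\kappa\in[\frac12,1]$ we obtain
\[
P(|\q'|)-P(|\vv'|)=\kappa\sum_j\epsilon_j\ \ge\ \kappa\,(\epsilon_1+[\epsilon_1]_+)\ \ge\ \epsilon_1 .
\]
This says that $q'_1+P(|\q'|)\ge v'_1+P(|\vv'|)$, and hence $G(\q')_1\ge G(\vv')_1=\psi(\mu)$.
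\end{proof}

\begin{theorem}\label{thm:one}
For every $k\ge1$, schedules of type $(k,1)$ have the period-two property.
\end{theorem}
\begin{proof}
Let $M=\max_{\Omega}q_1$. If $h(m)\le m$, then $M\le h(M)\le m+(M-m)/4$. Hence $M=m$ and $\Omega=\{\vv(m)\}$. From now on assume $h(m)>m$.

The point $\vv(m)$ lies in $\Omega=G^2(\Omega)$, so Lemma~\ref{lem:compare} with $\mu=m$ gives $\psi(m)\le m$. Since $G^2(\vv(m))\in\Omega$, Lemma~\ref{lem:shape} then gives $G^2(\vv(m))=\vv(m)$.

Let $\Omega_0$ be the limit set of the even rounds, which is a limit set of $G^2$. After shifting time if necessary, $\vv(m)\in\Omega_0$. It suffices to show that $\Omega_0=\{\vv(m)\}$, so suppose not. By Lemma~\ref{lem:trap}, the fixed point $\vv(m)$ is not isolated in $\Omega_0$. Hence $\vv(\mu)\in\Omega_0$ for values $\mu>m$ arbitrarily close to $m$.

As $\psi$ is continuous and piecewise affine, we may shrink $\eta$ so that $m+\eta<h(m)$ and
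\[
\psi(z)=m+\sigma(z-m)\qquad\text{for } z\in[m,m+\eta].
\]
Fix $\mu\in(m,m+\eta)$ with $\vv(\mu)\in\Omega_0$ and $\vv(\mu)\ne G(\vv(m))$. Since $\psi(\mu)\ge m$, we have $\sigma\ge0$.

\paragraph{Case 1: $\sigma<1$.} Let $U=\{\q\in\Omega_0:q_1<\mu\}$. Its closure lies on the line $\vv$, so $G^2(\overline U)\subseteq U$. But $U$ contains $\vv(m)$ and omits $\vv(\mu)$, contradicting Lemma~\ref{lem:trap}.

\paragraph{Case 2: $\sigma>1$.} Let $\nu=(m+\mu)/2$ and $U=\{\q\in\Omega_0:q_1>\nu\}$. Both $\psi(\nu)$ and $h(m)$ exceed $\nu$, so Lemma~\ref{lem:compare} gives $G^2(\overline U)\subseteq U$. But $U$ contains $\vv(\mu)$ and omits $\vv(m)$, again a contradiction.

\paragraph{Case 3: $\sigma=1$.} Let $\bm b=G(\vv(\mu))\in\Omega$. By Lemma~\ref{lem:shape}, $G(\bm b)=\vv(\mu)$. By the choice of $\mu$ we have $\bm b\ne\vv(m)$, so $b_1>m$. Thus the firms in $J$ have positive quantities at both $\bm b$ and $\vv(\mu)$. For $j\notin J$, the truncation at $\bm b$ is strict:
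\[
b_j+P(|\bm b|)-c_j=2\mu-(b_1-b_j)-\gamma_j\le2\mu-m-\gamma_j<0 .
\]
Consequently, on a neighborhood of $\vv(\mu)$ in $\mathbb R^k_+$, the map $G^2$ sets $q_j$ to zero for $j\notin J$ and divides $q_1-q_j-\gamma_j$ by four for $j\in J$. Let $e(\q)=\|\q-\vv(q_1)\|_\infty$, and let $C$ be a Lipschitz constant of $G^2$. Since $\psi$ is the identity near $\mu$, all $\q$ near $\vv(\mu)$ satisfy
\[
e(G^2(\q))\le e(\q)/4,\qquad |G^2(\q)_1-q_1|\le C\,e(\q).
\]
Summing the geometric series shows that a $G^2$-orbit that comes close enough to $\vv(\mu)$ remains in any prescribed neighborhood of it. Hence $\Omega_0=\{\vv(\mu)\}$, which contradicts $\vv(m)\in\Omega_0$.
\end{proof}

A firm with cost at least $A$ always responds with zero. Theorem~\ref{thm:one} therefore contains the simultaneous case of~\cite{LLSW}. Next we treat small blocks, using the usual potential function.

\begin{lemma}\label{lem:small}
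A schedule has the period-two property if all blocks have size at most three and at most one block has size three.
\end{lemma}
\begin{proof}
The function $\Phi(\q)=\sum_i(A-c_i)q_i-\frac12(\sum_iq_i)^2-\frac12\sum_iq_i^2$ is strictly concave, and the Nash equilibrium is its unique maximizer on $\mathbb R^n_+$. Let $g_i=\partial_i\Phi=p-c_i-q_i$. When a block $S$ moves, firm $i\in S$ changes its quantity by $\delta_i=\max\{g_i/2,-q_i\}$. Expanding the quadratic, $\Phi$ changes by
\[
\sum_{i\in S}\delta_i(g_i-2\delta_i)+\frac{3-|S|}{2}\sum_{i\in S}\delta_i^2+\frac12\sum_{i<j\in S}(\delta_i-\delta_j)^2 .
\]
All terms are non-negative. Hence $\Phi$ is constant on the limit set $\Omega$, and all terms vanish in every round that starts in $\Omega$. If $\Omega$ contains the equilibrium, it contains nothing else.

Otherwise some firm changes its quantity in each such round. This forces a block $S$ of size three to move by $\delta(1,1,1)$, with $\delta\ne0$ and $g_i=2\delta$ for $i\in S$, while all other firms stay put. The move changes each of these $g_i$ to $-2\delta$, so the next round reverses it. A firm outside $S$ gives the same best response to two different totals, so it produces zero.

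Let $\q^\circ$ be the unique vector supported on $S$ with $g_i=0$ for $i\in S$. Before the move we have $q_i=q^\circ_i-\delta/2$ for $i\in S$, and so $\Phi(\q)=\Phi(\q^\circ)-\frac32\delta^2$. This determines $|\delta|$, so $\Omega$ is a single oscillation of period two.
\end{proof}

We can now locate the boundary of the period-two theorem.

\begin{theorem}\label{thm:class}
Consider a schedule with at least two blocks, whose two largest blocks have sizes $k\ge l$.
\begin{enumerate}
\item If $l\ge2$, the period-two property holds if and only if $k+l\le5$.
\item If $l=1$, it holds when there are exactly two blocks or $k\le3$. It fails when there are at least three blocks and $k\ge34$.
\end{enumerate}
In particular, all schedules on $n$ firms have the property if and only if $n\le5$.
\end{theorem}
\begin{proof}
The positive statements follow from Theorem~\ref{thm:one} and Lemma~\ref{lem:small}. For the negative ones we give three oscillations as quantity matrices, in the manner of~\cite{LLSW}. Each column represents a block of identical firms. Each row lists the quantity per firm at the end of a round, and the last row is followed by the first.
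\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\text{type }(4,2)&\text{type }(3,3)&\text{type }(34,1,1)\\
A=38,\ \text{costs }(0,8)&A=2,\ \text{costs }(0,0)&A=600,\ \text{costs }(168,0,0)\\[4pt]
\begin{bmatrix}0&15\\4&0\\13&0\end{bmatrix}&
\begin{bmatrix}0&1\\0&0\\1&0\end{bmatrix}&
\begin{bmatrix}8&72&128\\0&236&182\\7&90&136\\0&232&184\end{bmatrix}
\end{array}
\]
Each is verified by substitution into Eq.~\eqref{eq:br}. In the first matrix, for example, the six block moves after the first row give
\begin{align*}
\tfrac12[38-30]_+&=4,& \tfrac12[38-16-15-8]_+&=0,\\
\tfrac12[38-12]_+&=13,& \tfrac12[38-52-8]_+&=0,\\
\tfrac12[38-39]_+&=0,& \tfrac12[38-8]_+&=15.
\end{align*}
If $l\ge2$ and $k+l\ge6$, then $k\ge4$ or $k=l=3$. So every schedule in the negative statements becomes one of the three types after deleting firms and rotating the blocks. Give the deleted firms cost $A$ and quantity zero.

Finally, if $n\le5$, then either Lemma~\ref{lem:small} applies or one block contains all but at most one firm. If $n\ge6$, the type $(n-2,2)$ fails.
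\end{proof}

In the $(4,2)$ example every truncation is strict, and each block is truncated at some point. Hence all nearby trajectories land exactly on this three-period oscillation after finitely many rounds.

\section{Chaotic Oscillation and Hardness}

We now study schedules of type $(n-2,2)$. The reason two late firms matter is visible in Eq.~\eqref{eq:br}. If two idle firms with equal costs enter together, they push the price exactly down to their cost, however high it was. The next price then no longer reveals the size of the shortage, and this folds the dynamics.

Let $A=10(k+1)$ and $\lambda=(k-1)/2$. We use three kinds of firms:
\begin{itemize}
\item $k$ {\em incumbents} in the first block, with cost $0$;
\item any number of {\em entrants} in the first block, with costs $10+e_i$, where $e_i\ge1$;
\item two {\em late firms} in the second block, with cost $10+d$, where $d\ge1$.
\end{itemize}
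Let $\s(x)$ be the state in which each incumbent produces $10-x/k$, the entrants produce nothing, and each late firm produces $\frac12[x-d]_+$. Then $\s(0)$ is the Nash equilibrium. Define
\[
E(x)=\tfrac12\sum_i[x-e_i]_+,\qquad \phi(x)=\lambda^2x+\tfrac k2E(x).
\]

\begin{lemma}\label{lem:line}
As long as no incumbent's response is truncated at zero, the following hold.
\begin{enumerate}
\item[(a)] If $x\le1$, then $F(\s(x))=\s(-\lambda x)$.
\item[(b)] If $0\le x\le d$, then $F^2(\s(x))=\s(\phi(x))$.
\item[(c)] If $x\ge d$, and either there are no entrants or $x\le(k-1)d+2E(d)+3$, then $F^2(\s(x))=\s\big(\phi(d)-\frac\lambda2(x-d)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the incumbents' total as $10k+Z$ and the price as $10+\pi$. When the first block moves, $Z$ becomes $(Z+k\pi)/2$. At $\s(x)$ we have $Z=-x$ and $\pi=\min\{x,d\}$.

If $x\le d$, the first block moves to $Z=\lambda x$, and the entrants supply $E(x)$ in total. For $x\le1$ we have $E(x)=0$, and the idle late firms see $\pi=-\lambda x$. This proves~(a).

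For $0\le x\le d$, the late firms see $\pi=-\lambda x-E(x)\le0$ and stay out. In the next round this price makes every entrant leave, since each produces at most $E(x)$. Meanwhile $Z$ becomes $-\lambda^2x-\frac k2E(x)=-\phi(x)$. The late firms then respond from zero, which proves~(b).

If $x\ge d$, the first block moves to $Z=(kd-x)/2$, and the entrants supply $E(d)$. Each late firm responds with
\[
\tfrac12\big[-Z-E(d)-\tfrac12(x-d)-d\big]_+=\tfrac12\big[-\lambda d-E(d)-d\big]_+=0 .
\]
The next round starts with $\pi=(x-kd)/2-E(d)$. Each entrant currently produces at most $(d-1)/2$, and the hypothesis gives $(d-1)/2+\pi\le1\le e_i$. So all entrants leave. The new value of $Z$ is $-\frac\lambda2(kd-x)-\frac k2E(d)=-\phi(d)+\frac\lambda2(x-d)$. The late firms again respond from zero, which proves~(c).
\end{proof}

In every application below, $k\ge6$ and the computed values of $Z$ lie in $[-17,17]$. The incumbents therefore stay far from zero.

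\begin{theorem}\label{thm:chaos}
Consider the schedule of type $(6,2)$ with $A=70$, cost $0$ in the first block and cost $11$ in the second. It has oscillations of arbitrarily long period. Moreover, there is a non-empty open set of initial vectors, Lebesgue-almost all of which converge to no oscillation.
\end{theorem}
\begin{proof}
This is the market above with $k=6$, $d=1$ and no entrants. By Lemma~\ref{lem:line}, for $x\in I=[0,\frac{25}4]$ the state $\s(x)$ leads to $\s(T(x))$, where
\[
T(x)=\begin{cases}
\frac{25}4x&\text{if }0\le x\le1\quad\text{(two rounds)},\\[2pt]
\frac54(6-x)&\text{if }1\le x\le6\quad\text{(two rounds)},\\[2pt]
\frac{25}8(x-6)&\text{if }6\le x\le\frac{25}4\quad\text{(three rounds)}.
\end{cases}
\]
The map $T:I\to I$ is continuous. It sends each of the disjoint intervals $[0,\frac{24}{25}]$ and $[\frac65,6]$ onto $[0,6]$. Every periodic sequence of visits to these two intervals is therefore realized by a periodic point, which gives the first claim.

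Suppose the trajectory from $\s(x)$ converges to an oscillation. Then the $T$-orbit of $x$ has a finite limit set, which is a periodic orbit by Lemma~\ref{lem:trap}. All slopes of $T$ have absolute value at least $\frac54$, so a small distance to this orbit grows by at least that factor in each step. Hence $x$ is eventually periodic under $T$. Only countably many $x$ are, because each iterate of $T$ has finitely many fixed points and is finite-to-one.

Now start each incumbent in $(9.9,9.95)$ and each late firm in $(0,0.01)$. Let the two block totals be $60-x$ and $Y$. The first round gives $Z=\frac52x-3Y\in(0,\frac32)$, and the late firms leave. The differences between the incumbents halve in each round and do not affect their total. From the end of the second round, the block totals thus agree with those of the trajectory from $\s(\frac{25}4x-\frac{15}2Y)$. This argument lies in $I$ and is a non-constant affine function of the initial vector. So the initial vectors that converge to an oscillation lie in countably many hyperplanes.
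\end{proof}

Entrants allow us to program the chaos. The obstacle is that they can only make $\phi$ convex, whereas shifting the digits of a number requires a sawtooth. We get around this as in floating-point arithmetic. We let $\phi$ imitate an exponential function and use the late firms to throw its value close to the unstable equilibrium. The escape from the equilibrium then removes the exponent and returns the mantissa.

\begin{theorem}\label{thm:hard}
There is a constant $n$ for which the following problem is PSPACE-hard. The schedule has type $(n-2,2)$, $A=100$, and rational costs and initial quantities are given in binary. The task is to distinguish between two cases:
\begin{enumerate}
\item the trajectory reaches the Nash equilibrium in finitely many rounds;
\item the trajectory reaches an oscillation of period greater than two in finitely many rounds.
\end{enumerate}
\end{theorem}
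\begin{proof}
There is a fixed deterministic Turing machine that works within the cells of its input and has a PSPACE-complete acceptance problem~\cite{GJ}. We may assume that it runs forever on rejected inputs. We may also assume that it accepts only by erasing its tape, reaching a fixed state on the first cell, and then entering the accepting state without moving.

\paragraph{A shift register.} Write the successive configurations as $\#C_0\#C_1\#C_2\cdots$, with the state attached to the scanned symbol. Let $L\ge4$ be the input length plus two, and identify the alphabet with $\{1,\dots,K-1\}$. Each symbol after $\#C_0\#$ is a fixed function $f$ of the symbols $L$, $L-1$ and $L-2$ places earlier. So, starting from $\#C_0\#$, the computation is generated by
\[
(a_1,\dots,a_L)\ \mapsto\ (a_2,\dots,a_L,f(a_1,a_2,a_3)).
\]
The input is accepted if and only if the symbol $\top$ carrying the accepting state is ever appended. Just before this first happens, the register holds a word $\bm a^*$ that depends only on $L$ and is easy to write down.

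\paragraph{Encoding words as numbers.} Fix the constants
\[
W=K^3,\qquad R=4^6,\qquad B=128R^W,\qquad \rho=\frac1{4R}.
\]
For a word $\bm a$, set $a_{L+1}=a_{L+2}=0$ and define its digits and its code by
\[
w_j=K^2a_j+Ka_{j+1}+a_{j+2},\qquad \xi(\bm a)=\sum_{j=1}^Lw_jB^{-j}.
\]
Since $2\le w_j<W$ and $W/B\le\rho$, both $\xi(\bm a)$ and $B\xi(\bm a)-w_1$ lie in $[0,\rho]$. The first digit determines $(a_1,a_2,a_3)$, so we may write $f(w_1)$. For $2\le w\le W$ define
\[
\omega_w=\begin{cases}
f(w)\,(B^2+KB+K^2)\,B^{-L}&\text{if } f(w)\ne\top,\\
w_1^*-B\xi(\bm a^*)&\text{if } f(w)=\top,
\end{cases}
\]
where $w_1^*$ is the first digit of $\bm a^*$. If $w$ represents no triple, put $\omega_w=0$. In all cases $|\omega_w|\le\rho$.

Appending a symbol $a$ shifts the digits and then adds $a$, $Ka$ and $K^2a$ to the last three positions. Hence
\begin{equation}\label{eq:shift}
\xi'=B\xi-w_1+\omega_{w_1}
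\end{equation}
is the code of the next word, except that $\xi'=0$ at the accepting step.

\paragraph{Choosing the costs.} Consider the lines $\ell_0(z)=z$ and $\ell_w(z)=R^w(z-w+1+\omega_w)$ for $2\le w\le W$. At $z=0$, the line $\ell_0$ is strictly highest. For $w\ge2$ and $z\in[w,w+\rho]$, the line $\ell_w$ is strictly highest. Indeed, $\ell_w(z)>R^w/2$ there, while
\begin{gather*}
\ell_{w+1}(z)\le2\rho R^{w+1}=R^w/2,\qquad \ell_u(z)<0\quad(u\ge w+2),\\
\ell_u(z)\le R^u(w-u+2)<R^w/2\quad(u<w).
\end{gather*}
So the convex function $H(\xi)=\frac{16}B\max_u\ell_u(B\xi)$ has $H(0)=0$, positive breakpoints, and slopes $16,16R^2,16R^3,\dots,16R^W$. Since $R\equiv1\pmod9$, every jump in slope is a multiple of $9$. Listing each breakpoint with the appropriate multiplicity gives
\[
H(\xi)=16\xi+\tfrac94\sum_{i=1}^N[\xi-\beta_i]_+,\qquad \beta_i>0,\qquad N=\tfrac{64}9(R^W-1).
\]
Take $k=9$ incumbents and $N$ entrants with $e_i=1+\beta_i$. Then $\lambda=4$ and $\phi(1+\xi)=16+H(\xi)$.

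Let $d$ be the unique solution of $\phi(d)+2d=32$. Then $1<d\le\frac{16}9$, $\phi(d)>17$ and $E(d)=\frac{64}9-4d$. The upper bound on $x$ in Lemma~\ref{lem:line}(c) equals $\frac{128}9+3>17$. Therefore
\begin{equation}\label{eq:fold}
F^2(\s(16+y))=\s(-2y)\qquad\text{for }0\le y\le1 .
\end{equation}
The number of firms, $n=N+11$, does not depend on the input. All costs are rationals with $O(L)$ bits and can be computed in polynomial time. The initial vector is $\s(1+\xi(\#C_0\#))$.

\paragraph{The simulation.} Let $\xi$ be the code of a word of the computation, with first digit $w$, and let $\xi'\in[0,\rho]$ be given by Eq.~\eqref{eq:shift}. Since $B\xi\in[w,w+\rho]$,
\[
H(\xi)=\frac{16}B\,\ell_w(B\xi)=\frac{1+\xi'}{8R^{W-w}}\in(0,1).
\]
Thus $\phi(1+\xi)<17<\phi(d)$, so $1+\xi<d$. By Lemma~\ref{lem:line}(b) and Eq.~\eqref{eq:fold}, the state $\s(1+\xi)$ leads to $\s(16+H(\xi))$ in two rounds, and to $\s(-2H(\xi))$ in two more. Now
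\[
-2H(\xi)=\frac{1+\xi'}{(-4)^r}\qquad\text{with } r=6(W-w)+1 .
\]
Lemma~\ref{lem:line}(a) applies in each of the next $r$ rounds, and the market arrives at $\s(1+\xi')$. This is one step of the register.

If the machine accepts, the market reaches $\s(1)$, then $\s(16)$, and then the equilibrium $\s(0)$. Otherwise the register eventually repeats a word, so the trajectory is eventually periodic. Its oscillation contains a state $\s(1+\xi)$, and two rounds later the different state $\s(16+H(\xi))$. The period is therefore greater than two.
\end{proof}

In particular, deciding whether a trajectory converges to period at most two is PSPACE-hard with two late firms that move together. With one late firm, the answer is always yes.

\section{Conclusion}

The period-two theorem for linear Cournot games extends to one late firm and to every schedule with at most five firms, and neither number can be raised. For two blocks, the classification is complete. Two late firms that move together suffice for chaos and for PSPACE-hard prediction.

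We have not decided the schedules that consist of one block of $4$ to $33$ firms and two or more single firms. Our hardness proof also needs a very large constant number of firms and exact arithmetic. It would be interesting to know how few firms suffice, and whether convergence under staggered best responses is decidable at all.

\begin{thebibliography}{99}
\bibitem{BL} G.~I. Bischi and F. Lamantia. Routes to complexity induced by constraints in Cournot oligopoly games with linear reaction functions. {\em Studies in Nonlinear Dynamics \& Econometrics}, 16, 2012.
\bibitem{CPR} J.~S. C\'anovas, T. Puu, and M. Ru\'iz. The Cournot--Theocharis problem reconsidered. {\em Chaos, Solitons \& Fractals}, 37, 2008.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. {\em Computers and Intractability}. Freeman, 1979.
\bibitem{GMRS} E. Goles, P. Montealegre, M. R\'ios-Wilson, and S. Sen\'e. Dynamical stability of threshold networks over undirected signed graphs. arXiv:2309.01854, 2023.
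\bibitem{GMST} E. Goles, P. Montealegre, V. Salo, and I. T\"orm\"a. PSPACE-completeness of majority automata networks. arXiv:1501.03992, 2015.
\bibitem{GO} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. {\em Discrete Mathematics}, 30, 1980.
\bibitem{HSZ} M.~W. Hirsch, H.~L. Smith, and X.-Q. Zhao. Chain transitivity, attractivity, and strong repellors for semidynamical systems. {\em Journal of Dynamics and Differential Equations}, 13, 2001.
\bibitem{KCG} P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. {\em Theoretical Computer Science}, 132, 1994.
\bibitem{LLSW} Z. Liu, H. Lu, L. Shan, and Z. Wang. On the oscillations in Cournot games with best response strategies. arXiv:2410.09435, 2024.
\bibitem{MT} E. Maskin and J. Tirole. A theory of dynamic oligopoly, III: Cournot competition. {\em European Economic Review}, 31, 1987.
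\bibitem{MS} D. Monderer and L.~S. Shapley. Potential games. {\em Games and Economic Behavior}, 14, 1996.
\bibitem{Puu} T. Puu. Chaos in duopoly pricing. {\em Chaos, Solitons \& Fractals}, 1, 1991.
\bibitem{Rand} D. Rand. Exotic phenomena in games and duopoly models. {\em Journal of Mathematical Economics}, 5, 1978.
\bibitem{RT} M. R\'ios-Wilson and G. Theyssier. On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356, 2021.
\bibitem{Theocharis} R.~D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. {\em Review of Economic Studies}, 27, 1960.
\end{thebibliography}

\end{document}
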